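\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\fs}[1]{\mathcal{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ms}{{m^\ast}}
\newcommand{\eps}{\varepsilon}

\title{The Bayesian Control Rule on Continuous Classes:\\ Convergence at Every Operation Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian control rule acts at each time step like an expert drawn from the posterior. Ortega and Braun proved that it converges to the correct control law for finite classes of experts satisfying a boundedness and a consistency condition, and left infinite classes open. This paper removes boundedness, weakens consistency, and extends the theorem to $\sigma$-compact classes with equicontinuous policies. Under any prior, the rule converges almost surely in almost every environment. Moreover, every prior can be changed by an arbitrarily small amount so that the rule converges almost surely in \emph{every} environment of the class. For countable discrete classes the new consistency condition is also necessary. In contrast, the original two conditions are shown to be insufficient for compact classes. As applications, suitable priors make the rule converge to a Blackwell optimal policy in every finite Markov decision process, and make it strongly asymptotically optimal throughout any class of history-dependent environments that is $\sigma$-compact in the uniform distance.
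\end{abstract}

\section{Introduction}

A designer who does not know which plant has to be controlled may still know a good controller for each candidate. A candidate plant together with its controller is called an \emph{operation mode}. \citet{OB} derived from a relative entropy criterion a way of combining operation modes: update a posterior over them from the observations alone, and let a fresh sample from this posterior choose each action. This \emph{Bayesian control rule} extends the method of \citet{Thompson} to arbitrary interaction sequences. Their convergence theorem says that its action probabilities approach those of the true mode, provided that the class is finite, its log-likelihood ratios have bounded fluctuations, and indistinguishable modes have the same limiting policy. These assumptions are restrictive. Boundedness already fails for two different nondegenerate coins, and the usual classes of bandits and Markov decision processes are continuous.

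Later work on general environments has concentrated on countable classes and discounted rewards. \citet{Leike} proved convergence in mean of the value for a variant that keeps each sample for many steps. \citet{Cohen} obtained almost sure convergence with a different agent, which seeks information explicitly. Both arguments use the positive prior mass of the true environment. For certain compact classes there are non-Bayesian agents with guarantees at a confidence level fixed in advance \citep{SH,LHS}.

Two obstacles arise in a continuous class. First, modes that are individually distinguishable from the truth can together imitate it perfectly. Second, almost all modes have prior mass zero, and the rule can stop trying the policy of such a mode even when it is the true one. The first obstacle is overcome here by comparing neighborhoods of modes. The second is overcome by choosing the prior through a fixed-point argument, which accounts for the influence of the prior on the data that the agent collects. The main result, Theorem~\ref{thm:main}, gives almost sure convergence at every mode of a consistent $\sigma$-compact class with equicontinuous policies. The control rule itself is unchanged, and no Markov, ergodicity or identifiability assumption is made.

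Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:adaptive} exhibits the two obstacles and gives the principle for choosing the prior. Section~\ref{sec:convergence} develops the convergence theorem, which Section~\ref{sec:examples} applies to bandits, Markov decision processes and general environments. Section~\ref{sec:discussion} examines the assumptions and earlier work, and Section~\ref{sec:conclusions} closes the paper.

\section{Preliminaries}\label{sec:prelim}

The interaction model is that of \citet{OB}. Proofs of the theorems are collected in the appendix.

\paragraph{Notation.}
For distributions $p,q$ on a finite set, let $\|p-q\|:=\frac12\sum_x|p(x)-q(x)|$ and $H(p,q):=1-\sum_x\sqrt{p(x)q(x)}$. Then $\|p-q\|^2\le 2H(p,q)$. The integral of $f$ against a measure $w$ is written $w(f)$. Sets of probability measures carry the weak topology, and $0\cdot\infty:=0$. A metric space is \emph{$\sigma$-compact} if it is a countable union of compact sets.

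\paragraph{Interactions.}
The action set $\fs A$ and the observation set $\fs O$ are finite, and $\fs Z:=\fs A\times\fs O$. An interaction sequence $z=a_1o_1a_2o_2\ldots$ has histories $h_t:=a_1o_1\ldots a_to_t$ for $t\ge0$. An \emph{agent} is a kernel $\sigma(a|h)$ and an \emph{environment} is a kernel $\mu(o|ha)$. Together they generate a distribution over interaction sequences.

\paragraph{Operation modes.}
A \emph{class} is a nonempty $\sigma$-compact metric space $\M$ in which each $m$ has a \emph{policy} $\pi_m(a|h)$ and a \emph{hypothesis} $\mu_m(o|ha)$, both continuous in $m$ for each fixed $h,a,o$. The policies are \emph{equicontinuous} if
\[
 \sup_h\|\pi_{m'}(\cdot|h)-\pi_m(\cdot|h)\|\to0\qquad\text{whenever } m'\to m.
\]
Equicontinuity of the hypotheses is defined in the same way. Any countable family of modes becomes a class with both properties under the discrete metric. Such a class is called \emph{discrete}.

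\paragraph{Bayesian control rule.}
Let $L_{h_t}(m):=\prod_{\tau\le t}\mu_m(o_\tau|h_{\tau-1}a_\tau)$. For a Borel prior $P$ on $\M$, the posterior and the control rule are
\[
 w_h(dm):=\frac{L_h(m)\,P(dm)}{P(L_h)},\qquad
 \pi^P(a|h):=\int\pi_m(a|h)\,w_h(dm).
\]
If $P(L_h)=0$, put $w_h:=P$. Write $w_t:=w_{h_t}$. Let $\G^P_m$ be the distribution generated by $\pi^P$ and $\mu_m$, with expectation $\E^P_m$. Let $\B^P(dm,dz):=P(dm)\G^P_m(dz)$ be the joint distribution, with expectation $\E^P$. Since
\begin{equation}\label{eq:factor}
 \G^P_m(h_t)=L_{h_t}(m)\prod_{\tau\le t}\pi^P(a_\tau|h_{\tau-1}),
\end{equation}
$w_t$ is the conditional distribution of $m$ under $\B^P$, given either $h_t$ or $h_ta_{t+1}$. In particular, $w_t(f)$ is a $\B^P$-martingale for every bounded Borel function $f$.

\paragraph{Adaptive control problem.}
An agent $\sigma$ \emph{converges at} $\ms$ if, when it interacts with $\mu_\ms$,
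\[
 \|\sigma(\cdot|h_t)-\pi_\ms(\cdot|h_t)\|\to0\qquad\text{almost surely.}
\]
The goal is to make $\pi^P$ converge at every $\ms\in\M$.

\section{Adaptive Systems}\label{sec:adaptive}

Once the class is given, the prior is the only remaining design choice. This section first shows what can go wrong in a continuous class, and then how to make that choice.

\subsection{Na\"{\i}ve extension to continuous classes}\label{sec:naive}

The conditions of \citet{OB} concern sums of the log-likelihood ratios
\[
 \ln\frac{\mu_\ms(o_\tau|h_{\tau-1}a_\tau)}{\mu_m(o_\tau|h_{\tau-1}a_\tau)}
\]
when $\ms$ is the true mode. \emph{Boundedness} requires, for each $m$ and $\delta>0$, a constant $C$ such that the sum over any finite set of times lies within $C$ of its mean with probability at least $1-\delta$, whichever mode supplies the actions. Now suppose that the policy of $\ms$ is used at each step with conditional probability bounded away from zero. If the mean of the sum over these steps always diverges, then $m$ lies outside their \emph{core} of $\ms$. Their \emph{consistency} requires the policies in the core to converge to that of $\ms$, uniformly over histories.

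One might hope that these conditions remain sufficient when ``finite'' is replaced by ``compact''. They do not.

\begin{theorem}\label{thm:counter}
There is a compact class with equicontinuous policies and hypotheses, and a mode $\ms$ in it, such that boundedness holds at $\ms$ and all pairs of modes are consistent in the sense of Ortega and Braun, but the Bayesian control rule fails to converge at $\ms$ for a prior with $P(\{\ms\})=\frac12$. Moreover, no agent converges at all modes of this class.
\end{theorem}

A separate difficulty concerns the prior. Take actions $A,B$, binary observations, and the class $\{\circ\}\cup[0,1]$ with $\circ$ isolated. Mode $\circ$ always plays $A$ and always predicts $0$. Mode $\theta\in[0,1]$ always plays $B$. It predicts $1$ with probability $\theta$ after $A$, and with probability one after $B$. A single trial of $B$ therefore reveals the correct policy.

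Give $\circ$ mass $\frac12$ and the interval the density $\theta$, and let $\theta=0$ be true. After $t$ plays of $A$, the posterior odds of the interval are
\[
 \int_0^12\theta(1-\theta)^t\,d\theta=\frac{2}{(t+1)(t+2)}.
\]
These odds are summable, so with positive probability $B$ is never tried and the rule does not converge. Thus full support is not enough.

\subsection{Fixed-point construction of the prior}

Martingale inequalities control the posterior on average over the prior. The next result turns such averages into statements about each mode.

A \emph{cost} is the limit $J$ of a nondecreasing sequence of functions $J_T(P,m,h_T)\in[0,\infty]$, Borel in $m$, with the following property: whenever $L_{h_T}(m)>0$, the map $P\mapsto J_T(P,m,h_T)$ is lower semicontinuous on the priors of full support. In $\E^PJ$ and $\E^P_mJ$, the cost is evaluated at the prior $P$ that drives the agent.

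\begin{theorem}\label{thm:prior}
Let $\fs X$ be a compact convex set of priors of full support such that every $m\in\M$ is an atom of some member of $\fs X$. Let $J^1,J^2,\ldots$ be costs with $\sup_{P\in\fs X}\E^PJ^i<\infty$ for each $i$. Then there is a single $P\in\fs X$ such that
\[
 \E^P_mJ^i<\infty\qquad\text{for all $i$ and all $m\in\M$.}
\]
\end{theorem}

Informally, the designer moves prior mass towards the modes where the current agent has the highest cost. This changes the agent, and with it the costs. At a fixed point, no permitted reweighting exposes a higher average cost, so no mode can have infinite cost.

\subsection{Summary}

Convergence on a continuous class needs a new notion of indistinguishability and a suitable prior. Theorem~\ref{thm:prior} supplies the prior, provided that the required behavior of the posterior can be expressed by countably many costs.

\section{Convergence}\label{sec:convergence}

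The argument has three stages. The posterior converges and keeps the true mode in its support. The other modes in that support are indistinguishable from the truth, although their policies continue to be tried. Consistency then forces these policies to agree.

\subsection{Divergence processes}

Fix an interaction sequence. For nonempty $U\subset\M$, let $C_t(U)$ be the closed convex hull of the predictions $\mu_m(\cdot|h_ta_{t+1})$ with $m\in U$. The \emph{divergence process} of two sets of modes is
\[
 d_T(U,V):=\sum_{t=0}^{T-1}\min\bigl\{H(p,q):p\in C_t(U),\ q\in C_t(V)\bigr\}.
\]
It is nondecreasing, with limit $d_\infty(U,V)\in[0,\infty]$. The convex hulls account for the imitation by mixtures that underlies Theorem~\ref{thm:counter}.

\subsection{Regularity}

A mode $\ms$ is \emph{regular} for $P$ if the following hold $\G^P_\ms$-almost surely:
\begin{enumerate}
\item[(R1)] $P(L_{h_t})>0$ for all $t$, and $w_t$ converges weakly to a probability measure $w_\infty$ on $\M$;
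\item[(R2)] $\ms$ belongs to the support $S$ of $w_\infty$;
\item[(R3)] $d_\infty(U,V)<\infty$ for all open sets $U,V$ that both meet $S$.
\end{enumerate}
Regularity plays the part that boundedness plays in the finite theorem, but it does not have to be assumed.

\begin{theorem}\label{thm:regular}
Let $\M$ be any class.
\begin{enumerate}
\item[(a)] For every prior $P$, $P$-almost every mode is regular.
\item[(b)] For every prior $P_0$ and every $\alpha\in(0,1)$, there is a prior $P\ge(1-\alpha)P_0$ for which every mode is regular.
\end{enumerate}
\end{theorem}

The prior in (b) is within $\alpha$ of $P_0$ in total variation.

\subsection{Core}

The \emph{core of $\ms$ along $z$}, written $[\ms]_z$, consists of the modes $m$ such that, for all open sets $U\ni m$ and $V\ni\ms$,
\[
 d_\infty(U,V)<\infty\qquad\text{and}\qquad \sup_{m'\in U}L_{h_t}(m')>0\quad\text{for all }t.
\]
In a discrete class this means that $L_{h_t}(m)$ never vanishes and
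\begin{equation}\label{eq:summable}
 \sum_tH\bigl(\mu_m(\cdot|h_ta_{t+1}),\mu_\ms(\cdot|h_ta_{t+1})\bigr)<\infty.
\end{equation}
If the hypotheses are equicontinuous, then
\begin{equation}\label{eq:vanishing}
 m\in[\ms]_z\quad\Longrightarrow\quad\|\mu_m(\cdot|h_ta_{t+1})-\mu_\ms(\cdot|h_ta_{t+1})\|\to0.
\end{equation}
Indeed, choose $U$ and $V$ so that their predictions stay within $\eps$ of those of $m$ and $\ms$ respectively. Each time the distance in \eqref{eq:vanishing} exceeds $3\eps$, the process $d_T(U,V)$ grows by at least $\eps^2/2$.

One also needs to know which policies are being tried. Given an agent $\sigma$, a mode $m$ is \emph{active along $z$} if for every $\eps>0$ there is a $c>0$ such that
\[
 \sigma(a|h_t)\ge c\,\bigl(\pi_m(a|h_t)-\eps\bigr)\qquad\text{for all $a$ and all large $t$.}
\]

\begin{theorem}\label{thm:core}
Let $\ms$ be regular for $P$. Then $S\subset[\ms]_z$ holds $\G^P_\ms$-almost surely. If the policies are equicontinuous, then almost surely all modes in $S$, including $\ms$, are active for the agent $\pi^P$.
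\end{theorem}

\subsection{Consistency}

A class is \emph{consistent at $\ms$ under $\sigma$} if the following holds almost surely when $\sigma$ interacts with $\mu_\ms$: if $\ms$ is active, then every active $m\in[\ms]_z$ satisfies
\[
 \|\pi_m(\cdot|h_t)-\pi_\ms(\cdot|h_t)\|\to0.
\]
The class is \emph{consistent} if this holds at every mode under every agent. In words, two modes have to agree on what to do only if they remain indistinguishable while \emph{both} policies are being tried. The main result can now be stated.

\begin{theorem}\label{thm:main}
Let $\M$ be a class with equicontinuous policies. The rule $\pi^P$ converges at each regular mode at which $\M$ is consistent under $\pi^P$. Furthermore:
\begin{enumerate}
\item[(a)] If $\M$ is consistent, then for every prior $P$ the rule converges at $P$-almost every mode.
\item[(b)] If $\M$ is consistent, then for every prior $P_0$ and every $\alpha\in(0,1)$ there is a prior $P\ge(1-\alpha)P_0$ such that, for every $\ms\in\M$,
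\[
 \|\pi^P(\cdot|h_t)-\pi_\ms(\cdot|h_t)\|\to0\qquad\G^P_\ms\text{-almost surely.}
\]
\item[(c)] If $\M$ is discrete and $P$ gives positive mass to every mode, then $\pi^P$ converges at every mode if and only if $\M$ is consistent at every mode under $\pi^P$.
\end{enumerate}
\end{theorem}

This contains the convergence theorem of \citet{OB}. In a finite class with a positive prior, all modes are regular by Theorem~\ref{thm:regular}(a). Ortega and Braun show that, under boundedness, a mode outside their core has vanishing posterior. By (R2) and Lemma~\ref{lem:ratio} in the appendix, such a mode is almost surely outside $[\ms]_z$. Their consistency condition makes the policies of the remaining modes converge to that of $\ms$. Hence their assumptions imply consistency at $\ms$ under $\pi^P$.

\subsection{Summary}

Of the three assumptions of the finite theorem, boundedness has been removed, finiteness has been replaced by $\sigma$-compactness with equicontinuous policies, and consistency has been weakened. The last change matters even for bandits. A mode that overrates an inferior lever may be indistinguishable from the truth under the true policy, which violates the original condition. Its own policy exposes it, so it does not violate the present one.

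\section{Examples}\label{sec:examples}

\subsection{Bandit Problems}

A bandit $\theta$ assigns to each lever $a$ a distribution $\theta_a$ on $\fs O$. Let $\Theta$ be a $\sigma$-compact set of bandits, and let the expert for $\theta$ always pull the lever $b(\theta)$, where $b$ is Borel. Assume that
\begin{equation}\label{eq:bandit}
 \theta_a=\theta'_a\ \text{ for all } a\in\{b(\theta),b(\theta')\}\quad\Longrightarrow\quad b(\theta)=b(\theta').
\end{equation}
This holds whenever $b(\theta)$ is the first lever that maximizes a fixed score of $\theta_a$, such as its mean or a quantile. The score need not be continuous. In this setting the Bayesian control rule can succeed whenever any agent can.

\begin{theorem}\label{thm:bandit}
Under \eqref{eq:bandit}, the following are equivalent:
(i) some agent converges at every $\theta\in\Theta$;
(ii) each set $b^{-1}(a)$ is $\sigma$-compact;
(iii) for some prior, the Bayesian control rule converges at every $\theta\in\Theta$.
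\end{theorem}

\subsection{Markov Decision Problems}

Fix finite sets of states, actions and rewards, and an initial state $x_0$. An observation $o_t$ consists of a reward and the new state $x_t$. Let $\Theta$ be the set of \emph{all} Markov decision processes (MDPs) on these sets. An action is \emph{Blackwell optimal} in a state if it is optimal there for all discount factors sufficiently close to one. Such actions exist, and a stationary policy that uses them also maximizes the average reward \citep{Blackwell}. Let the expert for $\theta$ play in state $x$ the first Blackwell optimal action, denoted by $b_\theta(x)$.

\begin{theorem}\label{thm:mdp}
There is a prior $P$ on $\Theta$ such that, in every MDP $\theta\in\Theta$,
\[
 \pi^P\bigl(b_\theta(x_t)\,\big|\,h_t\bigr)\to1\qquad\text{almost surely.}
\]
For an arbitrary prior, the same holds in almost every $\theta$.
\end{theorem}

The theorem includes MDPs with several recurrent classes and MDPs with tied actions. The agent resamples at every step and is never reset.

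\subsection{General Environments}

Let $r:\fs O\to[0,1]$ be a reward function and let $\gamma\in(0,1)$. Write $V^\sigma_\mu(h_t)$ for the expectation of $(1-\gamma)\sum_{j\ge0}\gamma^jr(o_{t+j+1})$ when $\sigma$ and $\mu$ are run from $h_t$, and let $V^\ast_\mu:=\sup_\sigma V^\sigma_\mu$. Let $\fs Q$ be a set of environments that is $\sigma$-compact for the distance
\[
 \rho(\mu,\mu'):=\sup_{h,a}\|\mu(\cdot|ha)-\mu'(\cdot|ha)\|.
\]
Take as modes all pairs $(\mu,\pi)$ in which $\mu\in\fs Q$ and $\pi$ is a deterministic policy that is optimal for $\mu$ after every history. The prior thus also decides how ties are broken. These policies need not be equicontinuous, but regularity still gives convergence in value.

\begin{theorem}\label{thm:general}
There is a prior $P$ on these modes such that, in every environment $\mu\in\fs Q$,
\[
 V^\ast_\mu(h_t)-V^{\pi^P}_\mu(h_t)\to0\qquad\text{almost surely.}
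\]
For an arbitrary prior, the same holds at almost every mode.
\end{theorem}

This property is known as \emph{strong asymptotic optimality}. As an example, consider the environments for which $\|\mu(\cdot|ha)-\mu(\cdot|h'a)\|\le C\beta^n$ whenever $h$ and $h'$ end in the same $n$ interactions. For fixed $C$ and $\beta<1$ they form a closed set. It is totally bounded, because each member is determined to within $C\beta^n$ by its values on histories of length at most $n$. Hence it is compact. A single prior therefore serves all environments whose memory fades exponentially at an unknown rate. This class is infinite-dimensional and contains the Markov environments of every finite order.

\section{Discussion}\label{sec:discussion}

\subsection{Critical issues}

\begin{itemize}
\item \emph{The prior has to be chosen.} The second class of Section~\ref{sec:naive} satisfies \eqref{eq:bandit}, and it is consistent by the proof of Theorem~\ref{thm:bandit}. So ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{thm:main}(a).

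\item \emph{$\sigma$-compactness cannot be replaced by separability.} Let two levers toss the same coin of bias $\theta\in[0,1]$, and let the expert pull the first lever exactly when $\theta$ is rational, as in the testing problem of \citet{Cover}. With the metric used in the proof of Theorem~\ref{thm:bandit}, this family is separable, equicontinuous and consistent. The irrationals are not $\sigma$-compact, so no agent converges at every mode.

\item \emph{Equicontinuity cannot be replaced by continuity.} Let $\M=\{0,1\}^{\mathbb N}$, where mode $m$ plays $a_t=m_t$ and predicts $o_t=m_t$. This class is compact, and it is consistent because the core contains only the true mode. For a uniformly random mode, $m_t$ is independent of $h_{t-1}$. Any agent is therefore at distance at least $\frac12$ from the true policy infinitely often, almost surely.

\item \emph{What is not proved.} The prior in Theorem~\ref{thm:main}(b) comes from an existence theorem, and no algorithm for computing it is given. No convergence rates are claimed. Necessity of consistency is established only for discrete classes. Finally, all guarantees refer to the history that actually occurs, so they do not exclude irreversible early mistakes.
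\end{itemize}

\subsection{Relation to existing approaches}

\begin{itemize}
\item \emph{The finite theorem.} The route through divergence processes, cores and consistency is due to \citet{OB}. They also suggested treating a continuous class through regions of modes.

\item \emph{General environments.} \citet{Leike} showed that their variant of Thompson sampling is not strongly asymptotically optimal, and expected that resampling at every step could achieve this property. \citet{Cohen} established it for their own agent in countable classes, for all discounts of bounded horizon, and named continuous classes as a direction for further work. The optimistic agent of \citet{SH} needs compactness in the total variation distance between entire futures, together with a valid sequence of confidence radii. \citet{LHS} give sample complexity bounds at a prescribed accuracy and confidence. For geometric discounting, Theorem~\ref{thm:general} gives convergence with probability one at every member of an uncountable class, using only the one-step distance $\rho$.

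\item \emph{Bandits and Markov models.} \citet{KO} study the almost sure behavior of Thompson sampling in bandits drawn from the prior. \citet{GM}, \citet{Kim} and \citet{BK} treat parametrized Markov models under recurrence or identifiability assumptions, and obtain quantitative bounds. Comparing two models through their optimal policies, as in the proof of Theorem~\ref{thm:mdp}, is familiar from \citet{KB}. The exchange of the true and the sampled mode in the proof of Theorem~\ref{thm:general} is taken from \citet{ORV}.

\item \emph{Posterior consistency.} Theorem~\ref{thm:regular}(a) follows the martingale method of \citet{Doob}, and \citet{Freedman} showed that exceptional parameters do occur. Separation of convex hulls and square-root martingales are standard tools \citep{LeCam,Walker}. Lemma~\ref{lem:ratio} is one direction of the criterion of \citet{KLS}. The gap between pairwise and collective singularity, used in Theorem~\ref{thm:counter}, is studied by \citet{MPW}. Condition (ii) of Theorem~\ref{thm:bandit} is an active counterpart of the testing criterion of \citet{DP}.

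\item \emph{Choice of the prior.} Theorem~\ref{thm:prior} applies the inequality of \citet{Fan} in the spirit of least favorable priors \citep{Wald}. \citet{Ryabko} showed, for two criteria of passive prediction, that some Bayesian mixture succeeds throughout a class whenever any predictor does. \citet{XZ} obtain frequentist guarantees from beliefs that are optimized anew in each round. Here the prior is chosen once and is afterwards updated only by Bayes' rule.
\end{itemize}

\section{Conclusions}\label{sec:conclusions}

The Bayesian control rule needs neither a finite class nor bounded fluctuations of the likelihood ratios. On a consistent $\sigma$-compact class with equicontinuous policies it converges at almost every mode under any prior, and at every mode after an arbitrarily small change of the prior. Finding such priors explicitly, and determining the rates they achieve, remain open problems.

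\appendix
\section{Proofs}

Besides the portmanteau theorem, Prokhorov's theorem and standard martingale theory, the following results are used.

\begin{itemize}
\item \emph{Fan's inequality} \citep{Fan}. Let $\fs X$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\Phi:\fs X\times\fs X\to\mathbb R$ be lower semicontinuous in its first argument and quasi-concave in its second. Then some $x\in\fs X$ satisfies $\sup_y\Phi(x,y)\le\sup_y\Phi(y,y)$.
\item \emph{L\'evy's Borel--Cantelli lemma.} Up to a null set, adapted events occur infinitely often exactly when the sum of their conditional probabilities given the past diverges.
\item \emph{Conditional dominated convergence} \citep{BD}. If uniformly bounded random variables $X_t$ tend to zero almost surely, then so does $\E[X_t|h_t]$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:counter}}

\begin{proof}
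Take actions $A,B$ and binary observations. Put
\[
 p_t:=\tfrac14t^{-1/2},\qquad q_t:=\tfrac12t^{-3/4},\qquad \eps_t:=\tfrac14t^{-1/4}.
\]
Under every mode the observations are independent and unaffected by the actions. Mode $\ms$ plays $A$ and predicts $o_t=1$ with probability $p_t$. For $s\in\{0,1\}^{\mathbb N}$, mode $s$ plays $B$ and predicts $o_t=1$ with probability
\[
 r_t:=p_t+(s_t-q_t)\eps_t\in[p_t/2,\,1/2].
\]
Since $\eps_t\to0$, these hypotheses are equicontinuous in the product topology.

Let $\lambda$ make the $s_t$ independent with means $q_t$. We have $\sum_tq_tt^{-1/4}=\infty$ and $\sum_tq_tt^{-1/2}\ln^2(t+1)<\infty$. Hence $\lambda$-almost every $s$ satisfies
\begin{equation}\label{eq:good}
 \sum_ts_tt^{-1/4}=\infty,\qquad\sum_ts_tt^{-1/2}\ln^2(t+1)<\infty.
\end{equation}
By inner regularity there is a compact set $K$ of such sequences with $\lambda(K)>0$. Let $\M:=K\cup\{\ms\}$, with $\ms$ isolated.

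\emph{Boundedness.} Under $\ms$, the log-likelihood ratio against $s$ at time $t$ has variance
\[
 p_t(1-p_t)\ln^2\frac{p_t(1-r_t)}{r_t(1-p_t)}.
\]
If $s_t=0$, then $r_t=p_t-1/(8t)$ and this is $O(t^{-3/2})$. If $s_t=1$, it is $O(t^{-1/2}\ln^2(t+1))$. By \eqref{eq:good} the variances are summable. Independence and Chebyshev's inequality give boundedness.

\emph{Consistency.} Modes in $K$ share their policy. If $s_t=1$, the relative entropy between the predictions of $s$ and $\ms$, in either order, is at least $(\sqrt{r_t}-\sqrt{p_t})^2\ge ct^{-1/4}$ for an absolute constant $c>0$. The sum of these bounds diverges by \eqref{eq:good}. It still diverges almost surely when each step is retained with conditional probability bounded away from zero, because a series of bounded nonnegative adapted terms diverges when its conditional means do. So $s$ and $\ms$ lie outside each other's cores in the sense of Ortega and Braun.

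\emph{Failure.} Since the $r_t$ are independent under $\lambda$ with means $p_t$,
\begin{equation}\label{eq:imitate}
 \int L_h(s)\,\lambda(ds)=L_h(\ms)\qquad\text{for every }h.
\end{equation}
Take $P:=\frac12\delta_\ms+\frac12\lambda(\cdot|K)$. The odds $w_t(K)/w_t(\{\ms\})$ are at most $1/\lambda(K)$ by \eqref{eq:imitate}, and have mean one under $\G^P_\ms$ by \eqref{eq:factor}. They therefore cannot tend to zero almost surely. Neither can $\pi^P(B|h_t)=w_t(K)$.

Finally, let $\sigma$ be any agent. By \eqref{eq:imitate}, the distribution it generates with $\mu_\ms$ is the $\lambda$-mixture of those it generates with the $\mu_s$. If $\sigma(A|h_t)\to1$ almost surely under $\ms$, then the same holds under $\lambda$-almost every $s\in K$, where the correct action is $B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prior}}

\begin{proof}
Choose $c_i>0$ so that the cost $J:=\sum_ic_iJ^i$ satisfies $\E^PJ\le1$ for all $P\in\fs X$. Put
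\[
 F(P,m):=\E^P_mJ=\sup_T\sum_{h\in\fs Z^T:\,L_h(m)>0}\G^P_m(h)\,J_T(P,m,h).
\]
This function is Borel in $m$.

Fix $m$ and $h$ with $L_h(m)>0$. For each prefix $h'$ of $h$, the function $L_{h'}$ is bounded, continuous and positive at $m$. Hence $P(L_{h'})>0$ for every prior of full support, and $P\mapsto w_{h'}$ is weakly continuous on these priors. It follows that $\pi^P(a|h')$, and by \eqref{eq:factor} also $\G^P_m(h)$, is continuous in $P$. Each summand above is the supremum over $k$ of $\G^P_m(h)\min\{J_T,k\}$, so it is lower semicontinuous. Therefore $F(\cdot,m)$ is lower semicontinuous on $\fs X$.

Regard $\fs X$ as a subset of the finite signed measures with the weak topology, and define
\[
 \Phi(P,R):=\min\Bigl\{2,\int F(P,m)\,R(dm)\Bigr\}.
\]
Since $\M$ is separable, $\fs X$ is metrizable, so Fatou's lemma shows that $\Phi$ is lower semicontinuous in $P$. It is quasi-concave in $R$ because the integral is affine in $R$. Also, $\Phi(P,P)=\E^PJ\le1$. Fan's inequality gives $P\in\fs X$ with $\int F(P,m)R(dm)\le1$ for all $R\in\fs X$. Given $m$, choose $R\in\fs X$ with an atom at $m$. Then $F(P,m)\le1/R(\{m\})<\infty$.
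\end{proof}

\subsection{Proof of Theorem~\ref{thm:regular}}

\begin{proof}
Fix a countable dense subset of $\M$, and consider the balls of positive rational radius centered in it. Let $\fs B$ be the family of the closed balls. Let $\fs F$ consist of the functions $\min\{1,n\operatorname{dist}(\cdot,\M\setminus U)\}$, where $n\ge1$ and $U$ is a finite union of the open balls. For $U=\M$ this is the constant $1$. The countable family $\fs F$ determines Borel probability measures. Moreover, for every open $U$ and every $m\in U$, some $f\in\fs F$ is positive at $m$ and vanishes outside $U$.

Let $K_1\subset K_2\subset\cdots$ be nonempty compact sets covering $\M$, and consider priors with
\begin{equation}\label{eq:tight}
 P(\M\setminus K_n)\le4^{-n}\qquad\text{for all }n\ge1.
\end{equation}
Any one prior satisfies \eqref{eq:tight} for a suitable choice of the $K_n$.

\emph{Step 1: costs.} Four countable families of costs are used. Their expectations are bounded uniformly over the priors satisfying \eqref{eq:tight}.
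\begin{enumerate}
\item For $B\in\fs B$, take $\one_B(m)\max_{t\le T}w_t(B)^{-1/2}$. If $\tau$ is the first time at which $w_t(B)<\delta$, then
\[
 \B^P(m\in B,\ \tau<\infty)=\E^P\bigl[w_\tau(B)\one_{\tau<\infty}\bigr]\le\delta.
\]
So the expected cost is at most $1+\int_1^\infty x^{-2}dx=2$.

\item Take $\sum_n\max_{t\le T}w_t(\M\setminus K_n)$. Since $\E^Pw_T(\M\setminus K_n)^2\le4^{-n}$, Doob's $L^2$ inequality bounds the expected cost by $\sum_n2\cdot2^{-n}=2$.

\item For $f\in\fs F$ and rationals $0<r<r'<1$, take the number of upcrossings of $(w_t(f))_{t\le T}$ from strictly below $r$ to strictly above $r'$. The expected cost is at most $1/(r'-r)$.

\item For $f,g\in\fs F$, put $u^f_t(o):=\int f(m')\mu_{m'}(o|h_ta_{t+1})\,w_t(dm')$ and
\[
 D_t(f,g):=\sqrt{w_t(f)w_t(g)}-\sum_o\sqrt{u^f_t(o)\,u^g_t(o)}.
\]
This is nonnegative by the Cauchy--Schwarz inequality. Take the cost $\sum_{t<T}D_t(f,g)$. Under $\B^P$ and given $h_ta_{t+1}$, the observation $o$ has probability $u^1_t(o)$ and leads to $w_{t+1}(f)=u^f_t(o)/u^1_t(o)$. The sum over $o$ in $D_t$ is thus the conditional expectation of $\sqrt{w_{t+1}(f)w_{t+1}(g)}$. The expectations telescope, and the expected cost is at most $1$.
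\end{enumerate}
Lower semicontinuity follows from the continuity of $P\mapsto w_h$, shown in the previous proof. In the first family, $w_t(B)$ is upper semicontinuous because $B$ is closed. In the second, $\M\setminus K_n$ is open. In the third, having at least $k$ upcrossings is an open condition. The functions in the fourth family are continuous.

\emph{Step 2: finite costs imply regularity.} Suppose that $P(L_{h_t})>0$ for all $t$ and that all the costs are finite at $(P,\ms,z)$. The second cost shows that $\sup_tw_t(\M\setminus K_n)\to0$, so $(w_t)$ is tight. The third family shows that $w_t(f)$ converges for each $f\in\fs F$. All weak limit points therefore coincide, which proves (R1).

Every neighborhood of $\ms$ contains some $B\in\fs B$ with $\ms\in B$. By the first family, $\inf_tw_t(B)>0$. Since $B$ is closed, $w_\infty(B)\ge\limsup_tw_t(B)>0$. This proves (R2).

Let $U,V$ be open sets meeting $S$. Choose $f,g\in\fs F$ that vanish outside $U$ and $V$ respectively, and are each positive somewhere on $S$. Then $w_t(f)$ and $w_t(g)$ have positive limits. For large $t$, the distributions $p:=u^f_t/w_t(f)$ and $q:=u^g_t/w_t(g)$ lie in $C_t(U)$ and $C_t(V)$, and
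\[
 D_t(f,g)=\sqrt{w_t(f)w_t(g)}\;H(p,q).
\]
Since $\sum_tD_t(f,g)<\infty$, this proves (R3).

\emph{Step 3: part (a).} Choose the $K_n$ for the given prior. Under $\B^P$, almost surely all costs are finite and all $P(L_{h_t})$ are positive. Fubini's theorem and Step 2 give the claim.

\emph{Step 4: part (b).} Put $\beta:=\alpha/2$ and $P_1:=(1-\beta)P_0+\beta R$, where $R$ is any prior of full support. Choose the $K_n$ for $P_1$, and let
\[
 \fs X:=\{P:\ P\ge(1-\beta)P_1\text{ and $P$ satisfies \eqref{eq:tight}}\}.
\]
This set is convex and tight. It is closed, because domination can be tested on nonnegative bounded continuous functions and the sets $\M\setminus K_n$ are open. Hence it is compact. Its members have full support and dominate $(1-\beta)^2P_0\ge(1-\alpha)P_0$.

Fix $m_1\in K_1$. If $m\in K_N$, then the prior
\[
 (1-\beta)P_1+\beta\bigl(4^{-N}\delta_m+(1-4^{-N})\delta_{m_1}\bigr)
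\]
belongs to $\fs X$ and has an atom at $m$. Theorem~\ref{thm:prior} now gives $P\in\fs X$ such that, for every $\ms$, all costs are $\G^P_\ms$-almost surely finite. Also, $L_{h_t}(\ms)>0$ almost surely, so $P(L_{h_t})>0$ by full support. Step 2 completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}

\begin{proof}
Fix a sequence satisfying (R1)--(R3), and let $m\in S$. Let $U\ni m$ and $V\ni\ms$ be open. Both sets meet $S$, so $d_\infty(U,V)<\infty$. Moreover,
\begin{equation}\label{eq:mass}
 \liminf_tw_t(U)\ge w_\infty(U)>0.
\end{equation}
Hence $\sup_UL_{h_t}>0$ for large $t$, and then for all $t$, since likelihoods are nonincreasing in $t$. Thus $m\in[\ms]_z$.

If the policies are equicontinuous, choose $U$ so that all its policies are uniformly within $\eps$ of $\pi_m$. Then $\pi^P(a|h_t)\ge w_t(U)\max\{\pi_m(a|h_t)-\eps,0\}$. By \eqref{eq:mass}, $m$ is active.
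\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:equi}
Let $w_t\to w_\infty$ weakly. Let $\phi_t:\M\to[0,1]$ be an equicontinuous sequence that tends to zero at every point of the support of $w_\infty$. Then $w_t(\phi_t)\to0$.
\end{lemma}

\begin{proof}
The function $\psi_n:=\sup_{t\ge n}\phi_t$ is continuous by equicontinuity. So $\limsup_tw_t(\phi_t)\le w_\infty(\psi_n)$ for every $n$. The right side tends to zero by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:ratio}
In a discrete class, $Z_t:=L_{h_t}(m)/L_{h_t}(\ms)$ converges $\G^P_\ms$-almost surely. Its limit $Z_\infty$ is almost surely positive on the event $\{m\in[\ms]_z\}$.
\end{lemma}

\begin{proof}
The process $Z_t$ is a nonnegative supermartingale, so it converges. Let $H_t$ be the summand in \eqref{eq:summable}, and put
\[
 Y_t:=\sqrt{\mu_m(o_{t+1}|h_ta_{t+1})/\mu_\ms(o_{t+1}|h_ta_{t+1})}.
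\]
Given $h_ta_{t+1}$, the variable $Y_t-1$ has mean $-H_t$ and second moment at most $2H_t$. On the event $\sum_tH_t<\infty$, the martingale with increments $Y_t-1+H_t$ has finite predictable quadratic variation, so $\sum_t(Y_t-1)$ converges. The nonnegative series $\sum_t(Y_t-1)^2$ has summable conditional means there, so it converges too. On $\{m\in[\ms]_z\}$ no $Y_t$ vanishes. Hence $\sum_t\ln Y_t$ converges, and $Z_\infty=\prod_tY_t^2>0$.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $\ms$ be regular, and let the class be consistent at $\ms$ under $\pi^P$. Put $\phi_t(m):=\|\pi_m(\cdot|h_t)-\pi_\ms(\cdot|h_t)\|$. By Theorem~\ref{thm:core} and consistency, almost surely $\phi_t\to0$ at every point of $S$. The $\phi_t$ are equicontinuous, so Lemma~\ref{lem:equi} gives
\[
 \|\pi^P(\cdot|h_t)-\pi_\ms(\cdot|h_t)\|\le w_t(\phi_t)\to0.
\]
This proves the first assertion. Together with Theorem~\ref{thm:regular}, it proves (a), (b) and sufficiency in (c).

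For necessity in (c), suppose that $\pi^P$ converges at every mode, and fix $m$ and $\ms$. For a cylinder event $N$ and large $t$, \eqref{eq:factor} gives $\E^P_\ms[Z_t\one_N]\le\G^P_m(N)$. By Fatou's lemma,
\[
 \E^P_\ms[Z_\infty\one_N]\le\G^P_m(N).
\]
The monotone class theorem extends this to all Borel events. Take for $N$ the event that $\|\pi^P(\cdot|h_t)-\pi_m(\cdot|h_t)\|$ does not tend to zero. Then $\G^P_m(N)=0$, so Lemma~\ref{lem:ratio} shows that $N\cap\{m\in[\ms]_z\}$ is $\G^P_\ms$-null. On $\{m\in[\ms]_z\}$ the rule therefore approaches both $\pi_m$ and $\pi_\ms$, and so $\phi_t(m)\to0$ almost surely. There are only countably many $m$, which proves consistency at $\ms$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:bandit} and~\ref{thm:mdp}}

A bandit is an MDP with one state, so the following lemma serves both results. Given an interaction sequence, let $R$ be the set of states visited infinitely often, and let $E$ be the set of state-action pairs used infinitely often.

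\begin{lemma}\label{lem:finite}
Consider a class of MDPs on common finite sets, with deterministic stationary policies $b_m$. Under any agent and any true mode $\ms$, the following hold almost surely.
\begin{enumerate}
\item Every active $m$ satisfies $(x,b_m(x))\in E$ for all $x\in R$.
\item Every $m\in[\ms]_z$ makes the same predictions as $\ms$ on $E$.
\item Under $\ms$, pairs in $E$ lead only to states in $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
By L\'evy's lemma, almost surely each of the finitely many pairs $(x,a)$ with $\sum_t\one_{x_t=x}\,\sigma(a|h_t)=\infty$ belongs to $E$. Taking $\eps=\frac12$ in the definition of an active mode gives the first claim, for all active modes at once. The hypotheses are equicontinuous because there are finitely many pairs, so \eqref{eq:vanishing} gives the second claim. L\'evy's lemma applied to the transitions gives the third.
\end{proof}

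\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
Clearly (iii) implies (i). Assume (i) for an agent $\sigma$, and let $f_t(\theta)$ be the expectation of $\sigma(a|h_t)$ in the bandit $\theta$. This is a polynomial in $\theta$, and on $\Theta$ it tends to $\one_{b(\theta)=a}$. Therefore
\[
 b^{-1}(a)=\Theta\cap\bigcup_n\bigcap_{t\ge n}\{f_t\ge\tfrac12\}
\]
is $\sigma$-compact, which is (ii).

Assume (ii), and add $\one_{b(\theta)\ne b(\theta')}$ to the Euclidean distance. Then $\Theta$ is the topological disjoint union of the sets $b^{-1}(a)$. It is $\sigma$-compact, its Borel sets are unchanged, and its policies are equicontinuous. Suppose that $\theta$ and the true mode $\theta^\ast$ are active and that $\theta\in[\theta^\ast]_z$. By Lemma~\ref{lem:finite}, they agree on the levers $b(\theta)$ and $b(\theta^\ast)$. By \eqref{eq:bandit}, these levers coincide. The class is thus consistent, and Theorem~\ref{thm:main}(b) gives (iii).
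\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mdp}]
The optimal discounted values are the unique solution of the Bellman equations. Hence, for each stationary policy $b$, the condition $b_\theta=b$ is a first-order statement about $\theta$ over the ordered field of real numbers. By the Tarski--Seidenberg theorem, it defines a finite union of sets given by polynomial equations and strict inequalities. Such sets are $\sigma$-compact. Adding $\one_{b_\theta\ne b_{\theta'}}$ to the Euclidean distance therefore makes $\Theta$ a class with equicontinuous policies and unchanged Borel sets.

Suppose that $\theta$ and the true mode $\theta^\ast$ are active and that $\theta\in[\theta^\ast]_z$. Write $b:=b_\theta$ and $b^\ast:=b_{\theta^\ast}$. By Lemma~\ref{lem:finite}, either policy, started in $R$ in either MDP, stays in $R$ and uses only pairs on which the two MDPs agree. For every discount factor sufficiently close to one, the values on $R$ thus satisfy
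\[
 V^\ast_\theta=V^b_\theta=V^b_{\theta^\ast}\le V^\ast_{\theta^\ast}=V^{b^\ast}_{\theta^\ast}=V^{b^\ast}_\theta\le V^\ast_\theta.
\]
So the optimal values agree on $R$, and the optimal action values agree on $E$. For $x\in R$, both $b(x)$ and $b^\ast(x)$ are then Blackwell optimal in both MDPs. Each is the first such action in its own MDP, so $b(x)=b^\ast(x)$. Since $x_t\in R$ for all large $t$, the class is consistent. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Let $Q^\ast_\mu(h,a)$ be the value of playing $a$ and continuing optimally, and put $\Delta_\mu(h,a):=V^\ast_\mu(h)-Q^\ast_\mu(h,a)\in[0,1]$. Coupling two environments until their observations first differ gives
\[
 |V^\sigma_\mu(h)-V^\sigma_{\mu'}(h)|\le\rho(\mu,\mu')/(1-\gamma)
\]
for every $\sigma$ and $h$. Hence $\Delta_\mu(h,a)$ is Lipschitz in $\mu$, uniformly in $h$ and $a$.

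The modes are the pairs with $\Delta_\mu(h,\pi(h))=0$ for all $h$. They form a closed subset of $\fs Q\times\fs A^{\fs Z^\ast}$, where the second factor has its compact metrizable product topology. This is a class with equicontinuous hypotheses, and every $\mu\in\fs Q$ occurs in it. By Theorem~\ref{thm:regular}, it suffices to prove the claim at a regular mode $\ms$.

Write $V_m$ and $\Delta_m$ for the quantities belonging to $\mu_m$, and let $\xi(\cdot|ha):=\int\mu_m(\cdot|ha)\,w_h(dm)$ be the predictive environment. Define
\begin{align*}
 g_t(m)&:=\sum_a\pi^P(a|h_t)\,\Delta_m(h_t,a),\\
 v_t&:=\int\|\mu_m(\cdot|h_ta_{t+1})-\xi(\cdot|h_ta_{t+1})\|\,w_t(dm),\\
 e_t&:=\int\|\mu_m(\cdot|h_ta_{t+1})-\mu_\ms(\cdot|h_ta_{t+1})\|\,w_t(dm).
\end{align*}

\emph{Step 1.} We show that, for all $n\ge1$ and $\eta\in(0,1)$, and whenever $P(L_{h_t})>0$,
\begin{equation}\label{eq:gap}
 w_t(g_t)\le\gamma^n+n^2|\fs A|^n\eta+\eta^{-n}\sum_{j<n}\E^P[v_{t+j}|h_t].
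\end{equation}
All values in this step are taken at $h_t$. We have $\Delta_m(h_t,\pi_{m'}(h_t))\le V_m^{\pi_m}-V_m^{\pi_{m'}}$. Integrate over independent $m,m'\sim w_t$, and exchange their names in the second term. For a fixed policy $\pi$, the $w_t$-average of $V^\pi_{m'}$ is $V^\pi_\xi$. Therefore
\[
 w_t(g_t)\le\int\bigl(V_m^{\pi_m}-V_\xi^{\pi_m}\bigr)\,w_t(dm).
\]
Let $\mathbf W$ be the distribution obtained by drawing $m\sim w_t$ and running $\pi_m$ with $\mu_m$ from $h_t$. Coupling $\mu_m$ with $\xi$ for $n$ steps yields
\begin{equation}\label{eq:coupling}
 w_t(g_t)\le\gamma^n+\sum_{j<n}\E_{\mathbf W}\bigl\|\mu_m(\cdot|h_{t+j}a_{t+j+1})-\xi(\cdot|h_{t+j}a_{t+j+1})\bigr\|.
\end{equation}
For a continuation $y\in\fs Z^j$ of $h_t$, let $\xi[y]$ be the product of the probabilities that $\xi$ gives to its observations. Then $\sum_{y\in\fs Z^j}\xi[y]=|\fs A|^j$. Bounding the action probabilities along $y$ by one and applying Bayes' rule gives
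\begin{equation}\label{eq:W}
 \mathbf W(dm,\,ya)\le\xi[y]\,\pi_m(a|h_ty)\,w_{h_ty}(dm).
\end{equation}
Call an action \emph{rare} at a history if $\pi^P$ gives it probability less than $\eta$ there. Integrating \eqref{eq:W} over $m$ gives $\mathbf W(ya)\le\xi[y]\,\pi^P(a|h_ty)$. So $a_{t+j+1}$ is rare with $\mathbf W$-probability at most $|\fs A|^{j+1}\eta$. Continuations that contain a rare action therefore contribute at most $n|\fs A|^n\eta$ to each of the $n$ expectations in \eqref{eq:coupling}.

If $ya$ contains no rare action, the product $\pi^P[ya]$ of its action probabilities under the rule is at least $\eta^n$. Then \eqref{eq:W} gives
\[
 \mathbf W(dm,\,ya)\le\eta^{-n}\,\pi^P[ya]\,\xi[y]\,w_{h_ty}(dm)=\eta^{-n}\,\B^P(dm,\,ya\,|\,h_t).
\]
These continuations contribute at most $\eta^{-n}\E^P[v_{t+j}|h_t]$ to the $j$th expectation. This proves \eqref{eq:gap}.

\emph{Step 2.} From now on, limits hold $\G^P_\ms$-almost surely. Theorem~\ref{thm:core}, \eqref{eq:vanishing} and Lemma~\ref{lem:equi} give $e_t\to0$. For fixed $n$, conditional dominated convergence then gives
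\[
 \bar e_t:=\sum_{j<n}\E^P_\ms[e_{t+j}|h_t]\to0.
\]
By convexity, $\|\xi(\cdot|h_ta_{t+1})-\mu_\ms(\cdot|h_ta_{t+1})\|\le e_t$, and so $v_t\le2e_t$. Under $\B^P$ and $\G^P_\ms$, the interactions are generated by the same agent, with the environments $\xi$ and $\mu_\ms$ respectively. By coupling, the two distributions of the next $n$ interactions given $h_t$ differ by at most $\bar e_t$ in total variation. Since $v_t\in[0,1]$,
\[
 \sum_{j<n}\E^P[v_{t+j}|h_t]\le(n+2)\,\bar e_t\to0.
\]
In \eqref{eq:gap}, let first $t\to\infty$, then $\eta\to0$, then $n\to\infty$. It follows that $w_t(g_t)\to0$.

\emph{Step 3.} Given $\eps>0$, choose an open set $U\ni\ms$ on which $|g_t(m)-g_t(\ms)|\le\eps$ for all $t$. Then
\[
 (g_t(\ms)-\eps)\,w_t(U)\le w_t(g_t).
\]
By (R2) and \eqref{eq:mass}, $\liminf_tw_t(U)>0$. Hence $g_t(\ms)\to0$. Iterating the Bellman equation gives
\[
 V^\ast_\ms(h_t)-V^{\pi^P}_\ms(h_t)=\E^P_\ms\Bigl[\sum_{j\ge0}\gamma^jg_{t+j}(\ms)\Bigm|h_t\Bigr],
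\]
which tends to zero by conditional dominated convergence.
\end{proof}

\end{document}
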